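# Differential Privacy Accounting for Gossip Averaging in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential privacy (DP) guarantee of noisy gossip averaging is exactly that of a Gaussian mechanism. However, its sensitivity is the value of a dense optimization problem with one variable per round, and the tightest existing methods need about $T^{3.5}$ operations for one pair of nodes and $T$ rounds. In this work, we show that for every symmetric gossip matrix, the sensitivities of all nodes with respect to an observer can be computed in time nearly linear in the number of edges and polylogarithmic in $T$. No spectral gap is required. The computed bounds are always valid, and for high-dimensional models they are tight to any fixed relative accuracy. For scalar messages, where the sensitivity is a binary quadratic program, we reach any inverse-polynomial accuracy in quasi-polynomial time. We further show that both results fail for directed graphs. There, even constant-factor accounting needs nearly quadratic time under the strong exponential time hypothesis, and the binary program is NP-hard.

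## 1 Introduction

In fully decentralized learning, nodes keep their data and repeatedly average their models with those of their neighbors (Boyd et al., 2006). When every node adds Gaussian noise, a curious participant sees the contribution of another node only through the noise of many others. To benefit from this effect, one must compute its size for the given graph and number of rounds, because that number sets the noise level. This work concerns the complexity of that computation.

**Network DP for Gossip Averaging.** Network DP and its pairwise version measure privacy against the view of a participant (Cyffers and Bellet, 2022; Cyffers et al., 2022). El Mrini et al. (2024) wrote this view as a linear system. Koskela and Kulkarni (2025) analyzed it as a projected Gaussian mechanism, with and without secure summation, and Bellet et al. (2026) analyzed it as a matrix mechanism. These works reduce DP accounting to the evaluation of a sensitivity. Koskela and Kulkarni left its fast evaluation on large sparse graphs as an open problem.

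**Existing Accounting Methods.** The closest work is the revised version of their paper (Koskela and Kulkarni, revised). For a view of $k$ values per round, it uses a factorization of order $kT$ to form a dense $T\times T$ matrix for each target node. It then solves a semidefinite program (SDP), at a cost of about $T^{3.5}$ per target. The cheaper spectral bound and the entrywise bound of Bellet et al. (2026) use the same matrix and are not tight in general. The revised paper also bounds the growth in $T$ by a Toeplitz symbol, up to an additive constant that depends on the graph. For scalar messages, it identifies the exact sensitivity as a binary quadratic program and notes that such programs are NP-hard for general matrices. To our knowledge, their complexity for gossip averaging was unknown.

**Our Approach.** We compress both the network and the time axis. For the network, we show that one subspace of dimension $k\cdot\mathrm{polylog}$ captures the leakage of every node over the whole horizon. For time, we show that the dual SDP has a nearly optimal solution that is constant on polylogarithmically many intervals. This second step is the main new ingredient. It rests on the fact that symmetric averaging cannot concentrate its leakage in a few initial rounds. A piecewise constant solution can then be checked by repeated squaring, without forming any vector of length $T$.

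**Related Techniques.** Our subspace is that of the low-rank ADI iteration (Penzl, 2000; Li and White, 2002; see also Beckermann and Townsend, 2017). Orecchia et al. (2012) combined rational approximation with Laplacian solvers to simulate diffusions. The repeated squaring is a form of cyclic reduction (Buzbee et al., 1970). We also use the method of images, Markov's inequality on a grid as in Ehlich and Zeller (1964), and an embedding by distinct differences as in Codenotti et al. (1998).

**Our Contributions:**

- For a symmetric gossip matrix with $m$ nonzero entries and a view of constant size, we compute the SDP sensitivities of all nodes, to any fixed relative error and an additive error $\eta$, in $m\cdot\mathrm{polylog}(mT/\eta)$ operations (Thm. 12).
- In the same setting, we solve the binary program to inverse-polynomial accuracy in quasi-polynomial time (Thm. 14). The SDP alone guarantees a factor of $\pi/2$.
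- For directed graphs and a single observed node, we prove a conditional quadratic lower bound for constant-factor accounting (Thm. 15), and NP-hardness of the binary program (Thm. 16).

## 2 Background

We first recall Gaussian DP and the sensitivity of gossip averaging, and then state the algorithmic results that we use. Norms are Euclidean or spectral unless indicated otherwise.

### 2.1 Differential Privacy

**Definition 1** (Dong et al., 2022)**.** *A mechanism is $\mu$-GDP if its outputs on any two neighboring inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Equivalently, it is $(\varepsilon,\delta(\varepsilon))$-DP for all $\varepsilon\ge0$, where*
$$\delta(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\,\Phi(-\varepsilon/\mu-\mu/2).$$

### 2.2 Gossip Averaging and Threat Models

A gossip matrix is a nonnegative row-stochastic matrix $W\in\mathbb R^{n\times n}$. Let $m\ge n$ be its number of nonzero entries. For a horizon $T\ge2$, the messages $q_t\in\mathbb R^{n\times d}$ follow
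$$q_t=Wq_{t-1}+x_t+u_t,\qquad q_0=0,\quad t\in[T].$$
Here $x_t$ holds the contributions of the nodes, and $u_t$ has independent $\mathcal N(0,\sigma^2)$ entries. Two streams are neighbors at node $j$ if they differ only in row $j$, by vectors $c_t\in\mathbb R^d$ with $\|c_t\|\le1$.

The view is $(Cq_t)_{t\in[T]}$, where $C\in\mathbb R^{k\times n}$. Only the row space of $C$ matters, so we take its rows to be orthonormal. This covers the following threat models.

1. The plain messages of a set $\mathcal O$ are observed. The row space is spanned by $e_i^\top$, $i\in\mathcal O$.
2. The secure sums received by a set $\mathcal A$ are observed. The row space is spanned by $e_i^\top W$, $i\in\mathcal A$.
3. The nodes of $\mathcal A$ also know their own data and noise. We then add the rows $e_i^\top$, $i\in\mathcal A$, to those of the second model.

In particular, $k\le2$ for a single participant under secure summation.

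### 2.3 Sensitivity as an Optimization Problem

Let $Z$ be the $T\times T$ delay matrix, $(Zc)_t=c_{t-1}$, and put
$$A=I-Z\otimes W,\qquad H=(I\otimes C)A^{-1},\qquad P=H^+H,\qquad M_j=(I\otimes e_j)^\top P\,(I\otimes e_j).$$
Then $0\preceq M_j\preceq I$. The matrix $P$ is the orthogonal projector onto the row space of $H$,
$$\mathcal F=\{f\in(\mathbb R^n)^T:\ f_t-W^\top f_{t+1}\in\mathrm{Range}(C^\top)\text{ for all }t\in[T]\},\tag{2.1}$$
where $f_{T+1}=0$. Hence, for $c\in\mathbb R^T$,
$$(c^\top M_jc)^{1/2}=\max_{f\in\mathcal F,\ \|f\|\le1}\ \sum_tc_tf_{t,j}.\tag{2.2}$$

The analysis of the projected Gaussian mechanism, applied to $H\otimes I_d$, gives the following.

**Lemma 2** (Koskela and Kulkarni, 2025 and revised)**.** *The view is $\mu$-GDP with respect to node $j$ if and only if $\mu\ge\Delta_{j,d}/\sigma$, where*
$$\Delta_{j,d}^2=\max\Big\{\sum_{s,t}(M_j)_{st}\langle c_s,c_t\rangle:\ c_t\in\mathbb R^d,\ \|c_t\|\le1\Big\}.$$

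We treat fixed streams. The guarantee extends to contributions chosen adaptively from the data and the released view (Bellet et al., 2026; Koskela and Kulkarni, revised, App. B). It does not by itself cover gradients evaluated at hidden states.

For $d=1$, the maximum is attained on $\{\pm1\}^T$ by convexity. For $d\ge T$, it does not depend on $d$, and we denote it by $\Delta_j^2$. By SDP duality,
$$\Delta_j^2=\min\Big\{\sum_ty_t:\ M_j\preceq\mathrm{Diag}(y)\Big\}\le T.\tag{2.3}$$
This value is nearly exact already in moderate dimension.

**Lemma 3** (Nesterov, 1998; Briët et al., 2010)**.** *For all $d\ge1$,*
$$\max\{2/\pi,\ 1-1/d\}\cdot\Delta_j^2\le\Delta_{j,d}^2\le\Delta_j^2.$$

### 2.4 Algorithmic Tools

We count arithmetic operations. The notation $\widetilde O$ hides factors polynomial in the logarithms of $n$, $T$ and the inverse additive error.

**Lemma 4** (Spielman and Teng, 2014)**.** *Let $S\succ0$ be a symmetric, diagonally dominant $n\times n$ matrix with $m$ nonzero entries. Given $b$ and $\zeta\in(0,1/2)$, one can compute $x$ with $\|x-S^{-1}b\|_S\le\zeta\|S^{-1}b\|_S$ in expected time $m\log^{O(1)}(n)\log(1/\zeta)$.*

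**Lemma 5** (Grötschel et al., 1988, Sec. 4.3)**.** *Let $\mathcal Y\subset[-R,R]^N$ be closed and convex, and suppose it contains a known unit ball. Suppose an oracle accepts all interior points of $\mathcal Y$ and rejects all points outside $\mathcal Y$. For an integer vector $w$, one can find a point of $\mathcal Y$ that minimizes $w^\top y$ up to $\eta$. The number of operations and oracle calls is polynomial in $N$ and $\log(R\|w\|/\eta)$.*

## 3 Privacy Accounting for Symmetric Gossip Matrices

Throughout this section $W$ is symmetric, so its spectrum lies in $[-1,1]$.

### 3.1 Compressing the Network

The elements of $\mathcal F$ are built from the columns of $W^tC^\top$, $0\le t<T$. All of these lie close to a small subspace that is cheap to find.

**Lemma 6.** *For $\zeta\in(0,1/2)$, one can compute in expected time $\widetilde O(mk+nk^2)$ a matrix $V\in\mathbb R^{n\times r}$ with orthonormal columns such that $r=O(k\log T\log(T/\zeta))$ and*
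$$\|(I-VV^\top)W^tC^\top\|\le\zeta\qquad\text{for all }0\le t<T.$$

We restrict each $f_t$ to the range of $V$ and replace the constraint in (2.1) by a penalty. Given $\tau\in(0,1/2)$, take $V$ from Lemma 6 with $\zeta=\tau/(8T^2)$. Put $\Lambda=T^2/\tau$ and $\Pi=I-C^\top C$. Define a quadratic form $Q$ on $\mathbb R^r\times\mathbb R^r$ and a block tridiagonal matrix $K\succeq I$ by
$$Q(\xi,\xi')=\|\xi\|^2+\Lambda\|\Pi(V\xi-WV\xi')\|^2,\qquad \xi^\top K\xi=\sum_{t=1}^TQ(\xi_t,\xi_{t+1}),$$
where $\xi_{T+1}=0$. With $v_j=V^\top e_j$, let
$$\widetilde M_j=(I\otimes v_j)^\top K^{-1}(I\otimes v_j).$$
Since $\|v_j\|\le1$, we have $0\preceq\widetilde M_j\preceq I$.

**Theorem 7.** *The form $Q$ and the vectors $v_1,\dots,v_n$ can be computed in expected time $\widetilde O(mk+nk^2)$, and $\|M_j-\widetilde M_j\|\le\tau$ for every $j\in[n]$.*

Thus one $2r\times2r$ matrix and $r$ numbers per node describe the leakage of every stream at every node. The proofs are in Appendices A and B.

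### 3.2 Compressing the Time Axis

The program (2.3) still has $T$ variables. To reduce their number, we first note that making the same contributions earlier can only increase the leakage.

**Lemma 8.** *If $c\in\mathbb R^T$ has $c_1=0$, then $c^\top M_jc\le(Z^\top c)^\top M_j(Z^\top c)$.*

*Proof.* If $f\in\mathcal F$, then $f'=(f_2,\dots,f_T,0)\in\mathcal F$ and $\|f'\|\le\|f\|$. Moreover, $\sum_t(Z^\top c)_tf'_{t,j}=\sum_tc_tf_{t,j}$. Now apply (2.2). □

This lets us smooth a dual solution by averaging its time shifts, except on an initial window. On that window we pay $\|M_j\|$ per round. The next lemma, proved in Appendix C, shows that this is affordable.

**Lemma 9.** *Let $\eta\in(0,1/2)$, $\nu=\lceil\log_2(5T/\eta)\rceil$ and $\Gamma=2^{15}\nu^2$. Then*
$$T\|M_j\|\le\Gamma\Delta_j^2+\eta.$$

The lemma fails for directed graphs. At the end of a directed path with $T-1$ edges, only the first contribution is ever seen, and so $\Delta_j^2=\|M_j\|$.

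Combining the two lemmas gives the following result, proved in Appendix D.

**Theorem 10.** *Let $J\ge2$ be an integer and $\ell=\max\{1,\lfloor T/(\Gamma J^3)\rfloor\}$. Divide $[T]$ into $N\le2\Gamma J^3+1$ consecutive blocks of length $\ell$, the last possibly shorter. For every $j$ there is a vector $y\in\mathbb R^T$, constant on each block, such that*
$$M_j\preceq\mathrm{Diag}(y)\qquad\text{and}\qquad\sum_ty_t\le(1+5/J)\Delta_j^2+\eta.$$

### 3.3 The Accountant

It remains to search over these piecewise constant vectors.

**Lemma 11.** *Given $Q$, $v_j$ and a vector $y$ that is constant on $N$ consecutive blocks, one can decide whether $\widetilde M_j\prec\mathrm{Diag}(y)$ in $O(Nr^3\log T)$ operations.*

*Proof.* Reject unless $y>0$. The condition then says that
$$\|K^{-1/2}(I\otimes v_j)\,\mathrm{Diag}(y)^{-1/2}\|<1.$$
This holds exactly when the following form in $\xi_1,\dots,\xi_T$ is positive definite:
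$$\sum_{t=1}^T\Big(Q(\xi_t,\xi_{t+1})-(v_j^\top\xi_t)^2/y_t\Big).\tag{3.1}$$

An interior variable $\xi'$ occurs in just two terms, say $F(\xi,\xi')$ and $G(\xi',\xi'')$. If the $r\times r$ pivot of $\xi'$ is not positive definite, we reject. Otherwise we replace the two terms by
$$(F\star G)(\xi,\xi'')=\min_{\xi'}\{F(\xi,\xi')+G(\xi',\xi'')\}.$$
This Schur complement costs $O(r^3)$. The new sum is positive definite if and only if the old one is.

Within a block all terms are equal. Binary powering with respect to $\star$ therefore reduces the block to one term using $O(\log T)$ distinct eliminations. We then combine the $N$ blocks, set $\xi_{T+1}=0$, and test the remaining form in $\xi_1$. □

The squaring does not amplify rounding errors. Suppose each new form is rounded with error $\zeta$ in norm. Each of the fewer than $T$ errors involves only variables that have not yet been eliminated, so it could have been added at the start. The test is thus exact for a form within $T\zeta$ of (3.1). Since $K\succeq I$, its effect is at most that of scaling $y$ by $1\pm O(T\zeta)$.

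We can now prove the main result.

**Theorem 12.** *Let $W$ be a symmetric gossip matrix, let the view have $k$ rows, and let $\gamma,\eta\in(0,1/2)$. There is a randomized algorithm that outputs $U_1,\dots,U_n$ with*
$$\Delta_j^2\le U_j\le(1+\gamma)\Delta_j^2+\eta\qquad\text{for all }j\in[n].$$
*Its expected number of operations is*
$$\big(mk+nk^3\gamma^{-O(1)}\big)\cdot\log^{O(1)}(nT/\eta).$$

*Proof.* Apply Thm. 7 with $\tau=\eta/T$, and take the blocks of Thm. 10 with $J=\lceil5/\gamma\rceil$. Identify the blockwise constant vectors with $\mathbb R^N$. For each $j$, consider
$$\mathcal Y_j=\{y\in\mathbb R^N:\ \widetilde M_j\preceq\mathrm{Diag}(y),\ \ y\le8T\cdot\mathbf 1\}.$$
This set lies in $[0,8T]^N$ and contains the unit ball around $2\cdot\mathbf 1$. Lemma 11 supplies the oracle for Lemma 5. So we can find $y\in\mathcal Y_j$ that minimizes $\sum_{t=1}^Ty_t$ up to $\eta$. Output $U_j=\sum_ty_t+\eta$.

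Since $M_j\preceq\mathrm{Diag}(y)+\tau I$, Eq. (2.3) gives $\Delta_j^2\le U_j$. Conversely, if $y^\circ$ is the vector of Thm. 10, then $y^\circ+\tau\mathbf 1\in\mathcal Y_j$. Hence $U_j\le(1+\gamma)\Delta_j^2+4\eta$. Running the algorithm with $\eta/4$ gives the stated accuracy.

After the shared preprocessing, each node costs $r^3\,\mathrm{poly}(N,\log(T/\eta))$, where $r=\widetilde O(k)$ and $N=\widetilde O(\gamma^{-3})$. □

Together with Lemmas 2 and 3, this calibrates the noise.

**Corollary 13.** *The variance $\sigma^2=U_j/\mu^2$ makes the view $\mu$-GDP with respect to node $j$ in every dimension $d$. Up to the additive term $\eta/\mu^2$, it exceeds the smallest such variance by a factor of at most $(1+\gamma)/\max\{2/\pi,1-1/d\}$. Under secure summation and for fixed $\gamma$, all $n(n-1)$ pairwise guarantees are obtained in expected time $\widetilde O(nm)$.*

When $m=\widetilde O(n)$, this is polylogarithmic time per pair.

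### 3.4 Scalar Contributions

For $d=1$, Corollary 13 may lose a factor of $\pi/2$. However, Thm. 7 turns the binary program into an optimization problem along a chain with an $r$-dimensional state. Dynamic programming then removes the loss (Appendix E).

**Theorem 14.** *Let $W$ be symmetric, $j\in[n]$ and $\eta\in(0,1/2)$. One can compute $\Delta_{j,1}^2$ up to additive error $\eta$, and a vector $c\in\{\pm1\}^T$ with $c^\top M_jc\ge\Delta_{j,1}^2-\eta$, in expected time*
$$\widetilde O(mk+nk^2)+\exp\big(O(k\log^3(kT/\eta))\big).$$

## 4 Lower Bounds for Directed Graphs

The characterization in Lemma 2 holds for every gossip matrix. We now show that the algorithms of Section 3 do not extend to this generality, even for the simplest view $C=e_i^\top$.

For this view, condition (2.1) does not involve the $i$th column of $W$. We may therefore specify a nonnegative matrix $W_0$ with zero $i$th column and row sums at most one. Filling that column makes it row-stochastic and leaves every $M_j$ unchanged. Writing $P=H^\top(HH^\top)^{-1}H$ for $W_0$ gives
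$$M_j=G_j^\top\Sigma^{-1}G_j,\qquad G_l=\sum_{t\ge0}(W_0^t)_{il}Z^t,\qquad\Sigma=\sum_{l=1}^nG_lG_l^\top,\tag{4.1}$$
where $G_i=I$.

Directed paths act as exact delays, so they can be used to design both $G_j$ and $\Sigma$. Designing $G_j$ encodes a maximum inner product search, with one candidate at each frequency (Appendix F).

**Theorem 15.** *Assume the strong exponential time hypothesis (SETH) for randomized algorithms. Let $\kappa\ge1$ and $\theta>0$ be constants, and let $d\ge1$ be arbitrary, possibly depending on $T$. No algorithm can, for all gossip matrices and a single observed node, compute numbers $U_j$ with*
$$\Delta_{j,d}^2\le U_j\le\kappa\Delta_{j,d}^2+\eta\qquad\text{for all }j\in[n]$$
*in time $\widetilde O((m+T)^{2-\theta})$.*

For symmetric $W$, Thm. 12 and Lemma 3 solve this task with $\kappa=2$ in time $\widetilde O(m)$. Designing $\Sigma$ instead encodes Max-Cut (Appendix G), which gives the counterpart of Thm. 14.

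**Theorem 16.** *For general gossip matrices, a single observed node and a horizon $T=O(n)$, it is NP-hard to compute $\Delta_{j,1}^2$ up to additive error $n^{-9}$.*

## 5 Conclusions and Outlook

We have shown that, for symmetric gossip matrices and views of constant size, accounting for all $T$ rounds costs about as much as running one round, up to polylogarithmic factors. Under SETH this is impossible for directed graphs.

Our results are theoretical. We have not implemented the accountant or optimized its logarithmic factors, and the general-purpose solver of Lemma 5 should be replaced in practice. Two questions remain open. One is whether nearly linear time is possible for large coalitions. The other is whether the running time in Thm. 14 can be made polynomial.

## A Proof of Lemma 6

**Rational approximation.** Let $\rho=1-1/(2T)$, so that $\rho^{-t}\le2$ for $t\le T$. Let $p_1,\dots,p_L$ list the numbers $\pm(1-2^{-s})$ for $0\le s\le\lceil\log_2(2T)\rceil$, each repeated $\nu=\lceil\log_2(8T/\zeta)\rceil$ times. Define
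$$b_a(x)=\frac{x-p_a}{1-p_ax},\qquad B_a=b_1\cdots b_a,\qquad\psi_a(x)=\frac{B_{a-1}(x)}{1-p_ax},$$
with $B_0=1$. Each $b_a$ has modulus at most one on the closed unit disk.

For $x\in[0,\rho]$, choose $s$ with $2^{-s-1}<1-x\le2^{-s}$ and put $p=1-2^{-s}$. Then $0\le x-p<2^{-s-1}$ and $1-px\ge2^{-s}$. So $\nu$ of the factors have modulus at most $1/2$. The case $x<0$ is symmetric, and hence $|B_L|\le2^{-\nu}$ on $[-\rho,\rho]$.

Telescoping the identity
$$1-b_a(x)b_a(z)=\frac{(1-p_a^2)(1-xz)}{(1-p_ax)(1-p_az)}$$
gives the classical Takenaka–Malmquist expansion
$$\frac1{1-xz}=\sum_{a=1}^L(1-p_a^2)\psi_a(z)\psi_a(x)+\frac{B_L(x)B_L(z)}{1-xz}.$$
Take the coefficient of $z^t$ and apply Cauchy's estimate on $|z|=1$. This yields real numbers $\varphi_{a,t}$ with $|\varphi_{a,t}|\le2$ and
$$\Big|x^t-\sum_a\varphi_{a,t}\psi_a(x)\Big|\le2T\cdot2^{-\nu}\qquad\text{for }x\in[-\rho,\rho].$$
With $X=\rho W$ and $Y_a=\psi_a(X)C^\top$, the spectral theorem gives
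$$\Big\|W^tC^\top-\rho^{-t}\sum_a\varphi_{a,t}Y_a\Big\|\le\zeta/2\qquad\text{for }0\le t<T.\tag{A.1}$$

**Computation.** Starting from $S_0=C^\top$, we have
$$Y_a=(I-p_aX)^{-1}S_{a-1},\qquad S_a=(X-p_aI)Y_a.$$
Each $I-p_aX$ is symmetric and diagonally dominant, with spectrum in $[1/(2T),2]$. By Lemma 4, each block of $k$ systems can be solved with error at most $\zeta'=\zeta/(40TL^2)$ in expected time $\widetilde O(mk)$.

Since $\|b_a(X)\|\le1$, the accumulated error in $S_a$ is at most $2a\zeta'$. The error in $Y_a$ is then at most $5TL\zeta'$. Using the computed matrices in (A.1) adds at most $20TL^2\zeta'=\zeta/2$. Let $V$ be an orthonormal basis for the span of their $kL$ columns, which takes $O(nk^2L^2)$ operations. □

## B Proof of Thm. 7

Given $V$, forming $Q$ takes $\widetilde O(mk+nk^2)$ operations. Put $\mathbf V=I\otimes V$ and $R=(I\otimes\Pi)A^\top$. Then
$$\mathcal F=\ker R,\qquad\|R\|\le2,\qquad K=I+\Lambda\mathbf V^\top R^\top R\mathbf V.$$
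It suffices to show that $\widetilde P=\mathbf VK^{-1}\mathbf V^\top$ satisfies $\|\widetilde P-P\|\le\tau$. For a unit vector $g$,
$$g^\top\widetilde Pg=\max_{f\in\mathrm{Range}(\mathbf V)}\big\{2g^\top f-\|f\|^2-\Lambda\|Rf\|^2\big\}.\tag{B.1}$$

**Upper bound.** For every $f$, the vector $f-A^{-\top}Rf$ lies in $\ker R$. Also $\|A^{-1}\|\le T$. Hence $\|(I-P)f\|\le T\|Rf\|$, and (B.1) is at most
$$\max_f\big\{2g^\top f-\|Pf\|^2-\tau^{-1}\|(I-P)f\|^2\big\}\le g^\top Pg+\tau.$$

**Lower bound.** Let $f=Pg$, and write $A^\top f=(I\otimes C^\top)a$. Then $\|a\|\le2$ and $f_t=\sum_{s\ge t}W^{s-t}C^\top a_s$. By Lemma 6 and Young's convolution inequality, the vector $e=(I-\mathbf V\mathbf V^\top)f$ has norm at most $2T\zeta$. Substituting $f-e$ in (B.1) gives
$$g^\top\widetilde Pg\ge g^\top Pg-2\|e\|-4\Lambda\|e\|^2\ge g^\top Pg-\tau/2-\tau/4.\qquad\square$$

## C Proof of Lemma 9

We reverse time in (2.1). Call $g=(g_1,g_2,\dots)$ a *trajectory* if $g_0=0$ and all its inputs $g_s-Wg_{s-1}$ lie in $\mathrm{Range}(C^\top)$. The elements of $\mathcal F$ are the reversed trajectories of length $T$. Define
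$$\beta_h^2=\max\Big\{\sum_{s\le T-h}g_{s,j}^2:\ g\text{ is a trajectory of length }T,\ \|g\|\le1\Big\}.$$
By (2.2), $\beta_h^2$ is the norm of the principal submatrix of $M_j$ on the rounds $t>h$. In particular, $\beta_0^2=\|M_j\|$.

**Step 1: We have $\Delta_j^2\ge h\beta_h^2$.** Let $c$ be a unit vector supported on $t>h$ with $c^\top M_jc=\beta_h^2$, extended by zero beyond $T$. The vectors $(c_t,\dots,c_{t+h-1})\in\mathbb R^h$ have norm at most one. By Lemma 8, each of their $h$ coordinates contributes at least $\beta_h^2$ to the objective of Lemma 2.

**Step 2: A trajectory of length $T$ extends to an infinite trajectory with twice its squared norm.** Use the input $0$ at time $T+1$. At time $T+1+s$, for $s\in[T]$, use the negative of the input at time $T+1-s$. Use zero inputs afterwards.

In an orthonormal eigenbasis of $W$, each coordinate satisfies $x_s=\lambda x_{s-1}+b_s$ with $\lambda\in[-1,1]$. Put
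$$X(z)=\sum_{s=1}^Tx_sz^{s-T-1},\qquad b(z)=\sum_{s=1}^Tb_sz^{s-T-1}=(1-\lambda z)X(z)+\lambda x_T.$$
The extended input has generating function $b(z)-b(1/z)$. The extended coordinate therefore has generating function
$$\frac{b(z)-b(1/z)}{1-\lambda z}=X(z)-\frac{z-\lambda}{1-\lambda z}\cdot\frac{X(1/z)}{z}.$$
The first term has only negative powers of $z$, and the second only nonnegative powers. The factor $(z-\lambda)/(1-\lambda z)$ has modulus one on the unit circle, and it is constant when $\lambda=\pm1$. By Parseval's identity, the two terms have the same norm.

**Step 3: If $h$ is even and $2\le h\le T/(32\nu^2)$, then**
$$\beta_0\le15\beta_h+3\sqrt T\,2^{-\nu}.\tag{C.1}$$

Let $g$ be a trajectory of length $T$ with $\|g\|\le1$. Choose an integer $s_0\in(T/4,T/2]$ with $\|g_{s_0}\|^2\le8/T$. Let $g'$ agree with $g$ up to time $s_0$ and have zero inputs afterwards, and let $g''=g-g'$. Since $\|W\|\le1$, we have $\|g'\|\le3$ and $\|g''\|\le4$.

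The trajectory $g''$ vanishes up to time $s_0\ge h$. Extend it by Step 2, shift it $h$ steps earlier, and truncate it to length $T$. The result is a trajectory of norm at most $4\sqrt2$ whose first $T-h$ entries contain all nonzero entries of $g''$. Hence
$$\Big(\sum_s(g''_{s,j})^2\Big)^{1/2}\le4\sqrt2\,\beta_h.\tag{C.2}$$

Next let $p_s=g'_{s,j}$. Its norm on $[1,T-h]$ is at most $3\beta_h$, and we extrapolate to the last $h$ times. Fix $s\in(T-h,T]$, and put $q=4\nu^2$ and $a=s-s_0$. Then $a\ge T/2-h\ge3qh$.

Let $\lambda$ be an eigenvalue with $|\lambda|=e^{-\alpha}>0$. Since $h$ is even, $\lambda^{a-lh}=\lambda^ae^{\alpha hl}$ for integers $0\le l\le q$. Replacing the exponential by its Taylor polynomial of degree $\nu-1$ causes an error of at most
$$e^{-\alpha(a-qh)}\frac{(\alpha qh)^\nu}{\nu!}\le e^{-2\alpha qh}\frac{(\alpha qh)^\nu}{\nu!}\le2^{-\nu}.$$
Zero eigenvalues contribute nothing. Since $p_{s-lh}=e_j^\top W^{a-lh}g_{s_0}$, there is a polynomial $\phi$ of degree less than $\nu$ with $|p_{s-lh}-\phi(l)|\le2^{-\nu}$ for $0\le l\le q$.

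Markov's inequality on $[0,q]$ gives $\max|\phi'|\le(2\nu^2/q)\max|\phi|=\frac12\max|\phi|$. Every point of $[0,q]$ is within distance one of $\{1,\dots,q\}$. So $|\phi(0)|\le2\max_{l\in[q]}|\phi(l)|$, and therefore
$$|p_s|\le2\max_{l\in[q]}|p_{s-lh}|+3\cdot2^{-\nu}.$$
As $s$ and $l$ vary, the times $s-lh$ are distinct and lie in $[1,T-h]$. The norm of $p$ on $(T-h,T]$ is thus at most $6\beta_h+3\sqrt T\,2^{-\nu}$. Adding $3\beta_h$ and the bound (C.2) proves (C.1).

**Conclusion.** If $T<64\nu^2$, the lemma follows from $\|M_j\|\le\Delta_j^2$. Otherwise take the largest even $h\le T/(32\nu^2)$, so that $h\ge T/(64\nu^2)$. By (C.1) and Step 1,
$$T\|M_j\|\le450\,T\beta_h^2+18T^24^{-\nu}\le28800\,\nu^2\Delta_j^2+\eta.\qquad\square$$

## D Proof of Thm. 10

Let $y^*\ge0$ be optimal in (2.3). If $\ell=1$, take $y=y^*$. Otherwise put $h=J\ell\le T/(\Gamma J^2)$, and let $Y_b$ be the sum of $y^*$ over block $b$. For $t$ in a block $b>J$, define
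$$\bar y_t=(Y_{b-J}+\dots+Y_b)/h.$$
Each $Y_b$ is used by at most $J+1$ blocks, so $\sum_{t>h}\bar y_t\le(1+1/J)\Delta_j^2$.

Suppose $c$ is supported on $t>h$. For $0\le s<h$, applying Lemma 8 $s$ times gives $c^\top M_jc\le\sum_{t>h}y^*_{t-s}c_t^2$. Averaging over $s$ yields
$$c^\top M_jc\le\sum_{t>h}\bar y_tc_t^2.$$

Split a general $c$ into its part $c'$ on $t\le h$ and its part $c''$ on $t>h$. Since $M_j\succeq0$,
$$c^\top M_jc\le(1+J)\|M_j\|\,\|c'\|^2+(1+1/J)\,c''^\top M_jc''.$$
We may therefore take $y_t=(1+J)\|M_j\|$ for $t\le h$ and $y_t=(1+1/J)\bar y_t$ for $t>h$. By Lemma 9,
$$\sum_ty_t\le\frac{2T\|M_j\|}{\Gamma J}+(1+1/J)^2\Delta_j^2\le(1+5/J)\Delta_j^2+\eta.\qquad\square$$

## E Proof of Thm. 14

Apply Thm. 7 with $\tau=\eta/(4T)$. The forms $M_j$ and $\widetilde M_j$ then differ by at most $\eta/4$ on sign vectors. Define
$$F(\xi)=\sum_{t=1}^T\big(2|v_j^\top\xi_t|-Q(\xi_t,\xi_{t+1})\big).$$
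For every $c$,
$$c^\top\widetilde M_jc=\max_\xi\{2(c\otimes v_j)^\top\xi-\xi^\top K\xi\}.$$
Hence, for any $\xi$, the signs $c_t$ of the numbers $v_j^\top\xi_t$ satisfy $c^\top\widetilde M_jc\ge F(\xi)$.

Conversely, let $c^*$ be an optimal sign vector for $M_j$, and let $\xi^*=K^{-1}(c^*\otimes v_j)$. Then $\|\xi^*\|\le\sqrt T$. Since $\|K\|\le1+4\Lambda$,
$$F(\xi)\ge c^{*\top}\widetilde M_jc^*-(1+4\Lambda)\|\xi-\xi^*\|^2.$$

Restrict each $\xi_t$ to a grid in $[-\sqrt T,\sqrt T]^r$ whose spacing $\zeta$ satisfies $(1+4\Lambda)rT\zeta^2\le\eta/2$. The maximum of $F$ over this grid lies in $[\Delta_{j,1}^2-3\eta/4,\ \Delta_{j,1}^2+\eta/4]$. The signs of a maximizer satisfy $c^\top M_jc\ge\Delta_{j,1}^2-\eta$.

A grid with $(rT/\eta)^{O(r)}$ points suffices. Since $F$ couples only consecutive variables, dynamic programming maximizes it in $(rT/\eta)^{O(r)}$ operations. Finally, $r=O(k\log^2(T/\eta))$. □

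## F Proof of Thm. 15

We use the following result of Abboud et al. (2017). Given $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^D$ with $D=N^{o(1)}$, approximating $\max_{j,s}\langle a_j,b_s\rangle$ within any constant factor requires time $N^{2-o(1)}$ under SETH. Write $p_j=\max_s\langle a_j,b_s\rangle$. We may assume $\max_jp_j\ge1$, since this can be checked in time $O(ND)$.

**The graph.** Let $q=C_0(D+\lceil\log N\rceil)$ for a large integer constant $C_0$. Put $L=Nq$, $T=L+2$ and $\alpha=(4DL)^{-2}$. With $\omega_s=\pi/2+\pi s/(4N)$, define for $l\in[D]$ and $0\le t<L$
$$g_l(t)=\frac1N\sum_{s=1}^Nb_{s,l}\cos(\omega_st),\qquad h_l(t)=2+\sum_{t'=0}^tg_l(t').$$
The partial sums of $\cos(\omega_st)$ have modulus at most $1/\sin(\omega_s/2)\le\sqrt2$, so $0<h_l(t)<4$.

The nodes are the observer $i$, the targets $j\in[N]$, a node $w$, and the pairs $(l,t)$. The nonzero entries of $W_0$ are as follows.

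- Node $(l,0)$ gives weight $a_{j,l}/N$ to target $j$.
- For $t\ge1$, node $(l,t)$ gives weight $1$ to $(l,t-1)$.
- Node $w$ gives weight $1$ to itself.
- The observer gives weight $1/2$ to $w$ and weight $\alpha h_l(t)$ to $(l,t)$.

All row sums are at most one, and $n,m,T=N^{1+o(1)}$. The weights can be computed in time $N^{1+o(1)}$ by the fast Fourier transform.

**The noise.** In (4.1), $G_w=\frac12Z(I-Z)^{-1}$. The nodes other than $i$ and $w$ number at most $2DL$, and their matrices $G$ have norm at most $4\alpha DL$. Thus
$$\Sigma':=(I-Z)\Sigma(I-Z)^\top=(I-Z)(I-Z)^\top+\tfrac14ZZ^\top+E,\qquad0\preceq E\preceq I.$$
For every $x$,
$$x^\top\Sigma'x\ge(x_1-x_2)^2+\tfrac14\sum_{t\ge2}x_t^2\ge\|x\|^2/12.$$
Hence $I/12\preceq\Sigma'\preceq6I$, and $(c^\top M_jc)^{1/2}$ is within constant factors of $\|(I-Z)G_jc\|$.

**The signal.** For a target $j$, we have $G_j=(\alpha/N)\sum_{l,t}a_{j,l}h_l(t)Z^{t+2}$. So $\|(I-Z)G_jc\|=(\alpha/N)\|F_jc\|$, where the $L\times L$ matrix
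$$F_j=2\|a_j\|_1I+\sum_{t<L}g^{(j)}(t)Z^t,\qquad g^{(j)}(t)=\frac1N\sum_s\langle a_j,b_s\rangle\cos(\omega_st),$$
acts on the first $L$ entries of $c$. Rounding the values $h_l(t)$ to $O(\log N)$ bits changes $F_j$ by at most one in norm, which the estimates below absorb.

For $t\le L$, consider
$$S_t(\omega)=\sum_{t'<t}g^{(j)}(t')e^{-\mathrm i\omega t'}=\frac1{2N}\sum_{s,\pm}\langle a_j,b_s\rangle\sum_{t'<t}e^{\mathrm i(\pm\omega_s-\omega)t'}.$$
The $2N$ frequencies $\pm\omega_s$ are $\pi/(4N)$-separated modulo $2\pi$. A geometric sum at angular distance $x$ has modulus at most $\min\{t,\pi/x\}$. So the frequency nearest to $\omega$ contributes at most $p_jt/(2N)$, and all the others together contribute $O(p_j\log N)$. It follows that
$$\|F_j\|\le2D+\sup_\omega|S_L(\omega)|=O(q(p_j+1)).$$

Conversely, suppose $p_j=\langle a_j,b_s\rangle\ge1$, and take $c_t=\cos(\omega_st)$. Then
$$(F_jc)_t=2\|a_j\|_1c_t+\mathrm{Re}\big(e^{\mathrm i\omega_st}S_t(\omega_s)\big)=\frac{p_jt}{2N}\,c_t+O(D+p_j\log N).$$
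We have $c_t^2+c_{t+1}^2\ge1-|\cos\omega_s|\ge1-1/\sqrt2$. For large $C_0$, this gives $\|F_jc\|=\Omega(qp_j\sqrt L)$.

Since $\Delta_{j,1}^2\le\Delta_{j,d}^2\le T\|M_j\|$, we conclude that in every dimension $d$,
$$\Omega(p_j)\le\frac{N\Delta_{j,d}}{\alpha q\sqrt L}\le O(p_j+1).$$
Take $\eta=\alpha^2q^2L/N^2=N^{-O(1)}$. Then the largest $U_j$ over the targets determines $\max_jp_j$ within a constant factor. An algorithm as in the theorem would do this in time $N^{2-\Omega(1)}$, contradicting SETH. □

## G Proof of Thm. 16

For $1\le s<t\le L$ and $z\in\{\pm1\}^L$, define
$$R_{s,t}(z)=\sum_{l=0}^{L-t}z_{s+l}z_{t+l}.$$

**Step 1: Minimizing the sum of a given list of functions $R_{s,t}$ is NP-hard.** Repetitions in the list are allowed. Take a Max-Cut instance with vertex set $[\nu]$ and edge set $E$. Place vertex $v$ at position $a_v=2\nu v^2+v$, and let $L=a_\nu+2$. For $u<v$, the difference $a_v-a_u$ determines $v-u$ and $v^2-u^2$. So all these differences are distinct. Call the other positions in $[L-2]$ *idle*.

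Every $R_{s,t}$ is even, so we fix $z_L=1$. Assume for now that $z_{L-1}=-1$. Then, for $s\le L-2$,
$$R_{s,L}(z)=z_s,\qquad\sum_{s'=s}^{L-2}R_{s',L-1}(z)=\sum_{s'=s}^{L-2}(z_{s'+1}-z_{s'})=-1-z_s.$$
Up to a known constant, a list of polynomial length can therefore express any linear function of $z_1,\dots,z_{L-2}$ with polynomially bounded integer coefficients.

Start with the sum of $R_{a_u,a_v}$ over the edges $uv\in E$, $u<v$. For $l\ge1$, the positions $a_u+l$ and $a_v+l$ are not both vertex positions. So when all idle entries equal $1$, this sum is $\sum_{uv\in E}z_{a_u}z_{a_v}$ plus an affine function of the vertex entries. We add three further terms.

1. Add a linear function that cancels this affine part, up to a constant.
2. Add $-Bz_s$ for each idle $s$, with $B$ larger than the range of the preceding terms. This forces the idle entries to equal $1$.
3. Add $R_{L-1,L}=z_{L-1}$, with multiplicity larger than the range of all preceding terms on $\{\pm1\}^L$. This forces $z_{L-1}=-1$, as assumed.

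The list has polynomial length. Its minimum is a known constant minus twice the size of the maximum cut.

**Step 2: The gossip instance.** Use $T=L+1$ rounds, numbered $0,\dots,L$. For each $R_{s,t}$ in the list, create a source node with two internally disjoint directed paths to the observer, of $s$ and $t$ edges. Connect the target $j$ directly to the observer. Edges into the observer have weight $\alpha=1/(8n^2)$, and all other edges have weight $1$. Here $n\ge L$ is the total number of nodes.

In (4.1), a source has $G=\alpha(Z^s+Z^t)$. Every other node except the observer has $G=\alpha Z^l$ for some $l\ge1$, so its $GG^\top$ is diagonal. Hence $\Sigma=I+\alpha^2\Sigma_1$, where $0\preceq\Sigma_1\preceq4nI$. For $z=(0,z_1,\dots,z_L)$ with $z_t=\pm1$,
$$z^\top\Sigma_1z=B_0+2\sum_{\text{list}}R_{s,t}(z),$$
where $B_0$ is a known constant.

Since $G_j=\alpha Z$, we have $c^\top M_jc=\alpha^2z^\top\Sigma^{-1}z$ with $z=Zc$. Also $\|\Sigma^{-1}-I+\alpha^2\Sigma_1\|\le16n^2\alpha^4$. Therefore
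$$\Big|\Delta_{j,1}^2-\alpha^2L+\alpha^4\Big(B_0+2\min_z\sum_{\text{list}}R_{s,t}(z)\Big)\Big|\le16n^3\alpha^6\le\alpha^4/4.$$
For large $n$, we have $n^{-9}\le\alpha^4/4$. An estimate of $\Delta_{j,1}^2$ with that error then determines the integer minimum, and with it the maximum cut. □
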